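\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{FDR Control for Union Null Hypotheses with Overlapping Samples:\\ Simultaneous Knockoffs with a Correction of Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Simultaneous knockoff method of Dai and Zheng selects features that are associated with an outcome in every one of several experiments. Its false discovery rate (FDR) guarantee requires independent experiments, and the case of unidentified overlapping samples was left open. We extend the finite-sample guarantee to this case and to correlated errors. With $p$ features, a dependence level $\rho$, and $A$ negative filter statistics, the usual estimate $1+A$ of the number of false discoveries is multiplied by roughly $\{p/(1+A)\}^{2\rho/(1+\rho)}$. Fixed-X statistics are used unchanged. Model-X statistics receive Gaussian noise calibrated to their sensitivity and to a bound on the number of shared subjects. At $\rho=0$ the original procedure is recovered exactly. We prove that, in the worst case, no selection rule based on the same summary statistics improves the correction by more than a factor $(C\log p)^{3\rho}$. We also determine when the uncorrected method fails: if $\rho\log p\to c$, its worst-case Fixed-X FDR at nominal level $q$ tends to $\min\{1,qe^{2c}\}$.
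\end{abstract}

\section{Introduction}

Evidence for an association is increasingly assembled from several data sources, and these sources often have subjects in common. A patient may visit two hospitals, or a volunteer may join two cohorts. When only summary statistics are exchanged, the common subjects cannot be found and removed. This paper studies how to select mutual signals from such data with a finite-sample error guarantee.

Suppose that experiment $k\in[K]=\{1,\dots,K\}$ provides a design $X^k\in\R^{n_k\times p}$, with $p\ge2$, and outcomes $Y^k$. Let $\cH^k\subseteq[p]$ be the set of features that are conditionally independent of the outcome in experiment $k$, given the other features. In a linear model these are the features with zero coefficients. The union null set is $\cH=\bigcup_k\cH^k$, and the remaining features are the mutual signals. For $q\in(0,1)$, we seek a selection $\hS$ with
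\[
\FDR(\hS)=\E\left[\frac{|\hS\cap\cH|}{|\hS|\vee1}\right]\le q.
\]
Theorem 1 of \citet{DZ} achieves this for independent experiments. Independence matters there. If two experiments report identical statistics, their product is never negative, and the filter sees no evidence of false discoveries.

\subsection{Examples}

\paragraph{Replication with unidentified overlap}
Several centers study the same risk factors. Each can bound the number of its subjects who also appear elsewhere, but does not know who they are. A shared subject may have different measurements and outcomes at different centers.

\paragraph{Several outcomes in one cohort}
Two traits are regressed on the same features in the same subjects, and the goal is to find features that affect both. The overlap is complete, and the dependence is governed by the correlation of the regression errors.

\subsection{Prior work}

\paragraph{FDR control for mutual signals}
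The multi-environment knockoff filter \citep{Li} and the group version of Simultaneous knockoffs \citep{Wang} rely on independent experiments. The joint mirror procedure \citep{Deng} permits dependence within a feature, provided each null p-value remains mirror conservative given the other p-values. Correlated errors generally violate this condition. \citet{Dey} treat partial conjunction hypotheses under unknown dependence between studies, starting from evidence for each hypothesis in each study rather than from knockoff signs. Arbitrary dependence can also be handled by taking the minimum over experiments of the knockoff e-values of \citet{RB} and dividing by $K$. A feature must then be selected by every experiment on its own. GhostKnockoff \citep{He} allows sample overlap in meta-analysis, which pools evidence and does not test the union null.

\paragraph{Knockoffs without exact symmetry}
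\citet{BCS} bound the FDR through the largest conditional odds of a null sign. We use their leave-one-out argument. \citet{Zhang} shows how dependence can break the knockoff+ threshold, and repairs it by adjusting the nominal level, using either bounded odds or odds averaged over the negative statistics. Our correction instead varies with the number of negative statistics, and needs no specified joint distribution. We combine H\"older's inequality with R\'enyi divergence as in \citet{Mironov}. Noise calibrated to sensitivity comes from differential privacy, and has been used with knockoffs for that purpose \citep{PX,CFG}.

\subsection{Our contributions}

\begin{enumerate}
\item We extend both conclusions of Theorem 1 of \citet{DZ}, control of the FDR and of the modified FDR, to overlapping and correlated experiments. The result covers all their filter statistics, as well as the sign rules of \citet{Li} and \citet{Deng}.
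\item We prove that the exponent of the correction is optimal, through a lower bound for all selection rules that receive the same summary statistics.
\item We find the exact limiting worst-case FDR of the uncorrected Fixed-X procedure.
\item We show in a Gaussian model that the corrected procedure keeps the gain in power from analyzing the experiments jointly.
\end{enumerate}

Section~\ref{sec:meth} describes the procedure and Section~\ref{sec:theory} states the results. Appendix~\ref{app:A} explains how to choose the inputs, and Appendix~\ref{app:B} contains the proofs.

\section{Methods}\label{sec:meth}

\subsection{The Fixed-X and the Model-X knockoff procedures}

We omit the index $k$ when discussing one experiment. From the data $D=(X,\tX,Y)$, where $\tX$ is a knockoff matrix, the experiment computes a statistic $z(D)\in\R^{2p}$. Exchanging the columns $X_j$ and $\tX_j$ must exchange entries $j$ and $j+p$ of $z(D)$ and leave the other entries unchanged. Any internal random seed is held fixed.

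In the Fixed-X setting \citep{BC}, $Y=X\beta+\eps$ with $\eps\sim N(0,\sigma^2I_n)$ and $\sigma$ unknown. The knockoffs satisfy $\tX^\top\tX=X^\top X$, and $X^\top X-\tX^\top X$ is diagonal. The statistic depends on $D$ only through $[X\ \tX]^\top[X\ \tX]$ and $[X\ \tX]^\top Y$. When $X_j\ne\tX_j$, put
\[
d_j=\frac{X_j-\tX_j}{\|X_j-\tX_j\|},\qquad
V_j=\mathrm{span}\{X_j+\tX_j,\ X_l,\ \tX_l: l\ne j\},
\]
and let $\Pi_j$ be the orthogonal projection onto $V_j$. The knockoff equations give $d_j\perp V_j$.

In the Model-X setting \citep{Candes}, the rows of $D$ are independent, and knockoffs are generated row by row. We use the basic consequence of that construction: for a null feature $j$, exchanging $X_{ij}$ and $\tX_{ij}$ preserves the law of row $i$, including its outcome.

\subsection{The corrected Simultaneous knockoff framework}

\subsubsection{Preliminaries}

Experiment $k$ sends a \emph{report} $M^k=[Z^k,\tZ^k]\in\R^{2p}$. Write $M=(M^1,\dots,M^K)$, and let $M^{-k}$ omit the $k$-th report. Let $M^{(j,k)}$ be $M$ with $Z_j^k$ and $\tZ_j^k$ exchanged.

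\begin{definition}[One-sided flip function]\label{def:flip}
A map $f:\R^{2pK}\to\R^p$ is a one-sided flip function if, whenever $f(M)_j>0$, the vector $f(M^{(j,k)})$ equals $f(M)$ with its $j$-th entry negated, for every $k$.
\end{definition}

The one swap flip sign functions (OSFFs) of \citet{DZ} satisfy this identity whatever the sign of $f(M)_j$. Their main example is $f(M)_j=\prod_k(Z_j^k-\tZ_j^k)$. For other examples, take magnitudes that depend only on the unordered pairs $\{Z_j^k,\tZ_j^k\}$, and give feature $j$ a positive sign when $Z_j^k>\tZ_j^k$ for all $k$. Giving all other features a negative sign is the rule of \citet{Li}. Giving a negative sign when exactly one inequality is reversed, and the value zero otherwise, is the rule of \citet{Deng}.

\begin{definition}[Dependence conditions]\label{def:dep}
Fix $\rho\in[0,1)$.
\begin{itemize}
\item[(F)] Experiment $k$ is Fixed-X, and the following holds conditionally on $[X^k\ \tX^k]$. There is a vector $\zeta$, jointly Gaussian with its error $\eps$, such that $M^{-k}$ is independent of $\eps$ given $\zeta$. For every $j\in\cH^k$ with $X_j\neq\tX_j$, the multiple correlation of $d_j^\top\eps$ with $(\Pi_j\eps,\zeta)$ is at most $\rho$.
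\item[(M)] Experiment $k$ is Model-X. There is a fixed, unknown set $O_k$ of at most $m_k$ rows such that the rows outside $O_k$ are jointly independent of the pair consisting of $M^{-k}$ and the rows in $O_k$. The bound $m_k$ is known, and $m_k=0$ if $\rho=0$.
\end{itemize}
\end{definition}

Independent experiments satisfy these conditions with $\rho=0$. With shared subjects, (F) is checked by taking $\zeta$ to be their errors; see Appendix~\ref{app:F}. Under (M), the records of a shared subject may be arbitrarily dependent across experiments, and $\rho$ is a tuning parameter.

For (M) we also need a measure of sensitivity. Call two data sets \emph{equivalent} if they differ by exchanging some of the pairs $(X_{ij},\tX_{ij})$. Let $b_{ij}$ be a function of the equivalence class of $D$ such that
\[
\|z(D')-z(D'')\|\le b_{ij}
\]
whenever $D'$ and $D''$ lie in this class and differ only by the exchange at $(i,j)$. All vector norms are Euclidean. The class is finite, so such bounds exist for every statistic. Appendix~\ref{app:M} gives explicit ones. Define
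\begin{equation}\label{eq:tau}
v_k=\max_{j\in[p]}\ \max_{|O|\le m_k}\ \sum_{i\in O}b_{ij}^2,
\qquad
\tau_k^2=\frac{1-\rho^2}{4\rho^2}\,v_k,
\end{equation}
with $\tau_k=0$ if $m_k=0$.

Finally, choose $\kappa>1$, by default $\kappa=\sqrt{\log(ep)}$, and set
\begin{equation}\label{eq:psi}
\nu=\sqrt{1-\frac{1-\rho^2}{\kappa^2}},\qquad
\theta=\frac{2\rho}{\rho+\nu},\qquad
\psi(a)=a\left(\frac{\kappa p}{a}\right)^{\theta}.
\end{equation}
Since $\nu>\rho$, we have $0\le\theta<1$. With the default $\kappa$, the exponent $\theta$ tends to $\theta_0:=2\rho/(1+\rho)$ as $p\to\infty$.

\subsubsection{Algorithm}

\begin{itemize}
\item \textit{Step 1: Knockoffs.} Each experiment constructs its own Fixed-X or Model-X knockoffs.
\item \textit{Step 2: Reports.} A Fixed-X experiment reports $M^k=z^k(D^k)$. A Model-X experiment reports $M^k=z^k(D^k)+\tau_kG^k$, where $G^k\sim N(0,I_{2p})$ is drawn independently of everything else.
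\item \textit{Step 3: Filter statistics.} Compute $W=f(M)$ for a one-sided flip function $f$. For $I\subseteq[p]$, let $A(I)$ and $R(I)$ count the negative and the positive $W_j$ with $j\in I$.
\item \textit{Step 4: Selection.} Fix $\eta\in\{0,1\}$ and start from $I=\{j:W_j\ne0\}$. Repeatedly delete the features of $I$ with the smallest $|W_j|$, stopping as soon as $I$ is empty or
\begin{equation}\label{eq:stop}
\psi\bigl(1+A(I)\bigr)-\eta\le q\,R(I).
\end{equation}
Select $\{j\in I:W_j>0\}$. Call this set $\hS_+$ if $\eta=0$, and $\hS$ if $\eta=1$.
\end{itemize}

Step 4 may also be adaptive, in the manner of \citet{LF} and \citet{Deng}. The nonempty set deleted at each stage may be any function of the magnitudes $|W_j|$, the unordered pairs $\{Z_j^k,\tZ_j^k\}$, the reports of features outside $I$, and the current and past values of $(I,A(I),R(I))$.

\section{Theoretical Results}\label{sec:theory}

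Our main result is finite-sample error control without independence between the experiments.

\begin{theorem}\label{thm:main}
Suppose that each experiment satisfies (F) or (M). For all knockoff statistics, every one-sided flip function, every $\kappa>1$, and every deletion rule allowed in Step 4,
\[
\E\left[\frac{|\hS_+\cap\cH|}{|\hS_+|\vee1}\right]\le q
\qquad\text{and}\qquad
\E\left[\frac{|\hS\cap\cH|}{|\hS|+1/q}\right]\le q.
\]
\end{theorem}

At $\rho=0$ no noise is added and $\psi(a)=a$, so this contains Theorem 1 of \citet{DZ}. For a given $\rho$, the correction does not depend on $K$. As an indication of its size, $p=10^4$ and $\rho=0.02$ give $\psi(10)\approx14$.

Under dependence the null signs are no longer fair coins. The key step replaces that property by a moment bound. For $\alpha>1$, write $\mathcal M_\alpha(P\|Q)=\int(dP/dQ)^\alpha\,dQ$, with the value $\infty$ unless $P\ll Q$.

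\begin{lemma}\label{lem:moment}
Let experiment $k$ satisfy (F) or (M), and let $j\in\cH^k$. Denote the laws of $M$ and $M^{(j,k)}$ by $P$ and $Q$. If $\rho=0$, then $P=Q$. If $\rho>0$, then $\mathcal M_{1/\theta}(P\|Q)\le\kappa$.
\end{lemma}

We next show that the correction is necessary. From here on, $\kappa$ has its default value and Step 4 deletes by magnitude. Let $\mathcal P(\rho)$ be the following family with $K=2$. Both experiments have the same matrix $[X\ \tX]$, with orthonormal columns. The pairs $(\eps_i^1,\eps_i^2)$ are i.i.d.\ centered Gaussian, with variances $\sigma^2$ and correlation $\rho'\in[0,\rho]$. The parameters $\beta^1,\beta^2,\sigma,\rho'$ are unknown. Condition (F) holds with $\zeta$ equal to the error of the other experiment. Put
\[
x_j^k=(X_j-\tX_j)^\top Y^k/\sqrt2 .
\]
The pairs $(x_j^1,x_j^2)$ are independent Gaussian vectors with means $(\beta_j^1,\beta_j^2)/\sqrt2$, variances $\sigma^2$, and correlation $\rho'$.

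\begin{theorem}\label{thm:lower}
Use the reports $Z_j^k=\one\{x_j^k\ge1\}$ and $\tZ_j^k=\one\{x_j^k\le-1\}$, and let $W_j=\prod_{k}(Z_j^k-\tZ_j^k)$. For every $\bar\rho<1$ there is a constant $C$ with the following property. Let $\rho\le\bar\rho$, let $1\le a\le r\le p/C$, and put $\Lambda=\{C\log(ep)\}^{3\rho}$. There is a law $P_{a,r}$ for $M$ under which the $W_j$ are i.i.d., with $P_{a,r}(W_j=1)=r/p$ and $P_{a,r}(W_j=-1)=a/p$, such that every possibly randomized selection rule $S$ based on $M$ satisfies
\begin{equation}\label{eq:lower}
\sup_{\mathcal P(\rho)}\FDR(S)\ \ge\ \min\left\{1,\frac{\psi(a)}{\Lambda r}\right\}P_{a,r}(S\ne\emptyset).
\end{equation}
\end{theorem}

To compare the two theorems, fix $\delta\in(0,1)$ and let $a\to\infty$. If $\psi(a)\le(1-\delta)qr$, then by the law of large numbers our filter selects every positive feature with $P_{a,r}$-probability tending to one. If $\psi(a)\ge(1+\delta)\Lambda qr$, then every rule that controls the FDR makes a selection with probability at most $\max\{q,1/(1+\delta)\}$. Thus $\psi$ is optimal up to the factor $\Lambda$. This factor is polylogarithmic in $p$, and it tends to one when $\rho\log\log p\to0$.

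The loss cannot be avoided by adapting to the dependence. Draw $M$ from $P_{a,r}$, set $\beta_j^k=2(Z_j^k-\tZ_j^k)$, and run two experiments with these coefficients and independent errors. As $\sigma\to0$, their reports also have law $P_{a,r}$, but now every positive feature is a mutual signal.

The bounds also locate the point at which the original procedure fails.

\begin{corollary}\label{cor:phase}
Let $F_p(\rho)$ be the supremum of the FDR of the uncorrected Simultaneous knockoff+ procedure at level $q$, over all $K$, all statistics and OSFFs, and all experiments satisfying (F). If $\rho_p\log p\to c\in[0,\infty]$, then
\[
F_p(\rho_p)\longrightarrow\min\{1,\,qe^{2c}\}.
\]
For fixed $\rho$, if the uncorrected procedure at nominal level $q_p$ controls the FDR at $q$ over this class, then $q_p\le p^{-\theta_0+o(1)}$.
\end{corollary}

A uniform repair that only lowers the level therefore pays $p^{\theta_0-o(1)}$ however many signals there are. Our correction pays $\{\kappa p/(1+A)\}^{\theta}$, which is only polylogarithmic when $A$ is of order $p$.

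For Model-X statistics, a small overlap does not allow the noise in Step 2 to be omitted. Take two experiments of size $n=o(p^{1/6})$, with i.i.d.\ uniform features and knockoffs on $(0,1)$, and outcomes independent of them. Let the two designs have \emph{one} row in common. With $\delta=p^{-2/3}$, let $Z_j^k=\one\{\min_iX_{ij}^k\le\delta\}$, define $\tZ_j^k$ likewise, and use the product OSFF. The $W_j$ are independent, and
\[
\PP(W_j=1)\ge\delta(1-\delta)^{2n},\qquad \PP(W_j=-1)\le2(n\delta)^2 .
\]
With probability tending to one there are no negative statistics and at least $p^{1/3}/2$ positive ones. All features are null. Without noise, the FDR therefore tends to one for every fixed $\rho$ with $\theta_0<1/3$, and in particular for the original procedure.

Our last result concerns power, meaning the expected fraction of mutual signals selected.

\begin{proposition}\label{prop:power}
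Consider $\mathcal P(\rho)$ with $\sigma=1$ and fixed $\rho'\le\rho$. Let $\theta_0<\gamma<1$. Suppose that $\lfloor p^\gamma\rfloor$ features have $\E x_j^1=\E x_j^2=\sqrt{\mu\log p}$, and that the others are null in both experiments. Use the reports $[X\ \tX]^\top Y^k/\sqrt2$ and the OSFF $W_j=\mathrm{sign}(x_j^1x_j^2)\min\{|x_j^1|,|x_j^2|\}$. The power of $\hS_+$ tends to one if
\[
\mu>\frac{1-\rho'}{1-\rho}\,(1+\rho)(1-\gamma).
\]
\end{proposition}

When $\rho'=\rho$, the condition is $\mu>(1+\rho)(1-\gamma)$. This is also the boundary for thresholding the likelihood ratio statistic $x_j^1+x_j^2$, since a threshold at its signal mean admits $p^{1-\mu/(1+\rho)+o(1)}$ nulls on average. The same calculation for one experiment alone gives the larger boundary $2(1-\gamma)$.

\section{Discussion}

Simultaneous knockoffs retain finite-sample FDR control when the experiments overlap, provided the estimate of false discoveries is corrected. The experiments still exchange only summary statistics, and no shared subject has to be identified.

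There are several limitations. A bound on the dependence or on the overlap must be supplied, and $\hS_+$ is either empty or has at least $(\kappa p)^\theta/q$ elements. Theorem~\ref{thm:lower} is a worst-case statement over Fixed-X statistics, so richer reports may permit a smaller correction. We have not shown that the Model-X noise level is optimal, and for unstable statistics it can be large or hard to compute. Our results are theoretical, and performance on real data remains to be studied.

\appendix

\section{Details for the choices in the algorithm}\label{app:A}

\subsection{The dependence level for Fixed-X experiments}\label{app:F}

\paragraph{Unidentified shared subjects}
Suppose that subjects are independent and that the shared rows lie in a set $O$ of size $m$. Take $\zeta=\eps_O$. This needs no assumption on the joint law of one subject's errors in different experiments. The multiple correlation in (F) is then $s_j(O)$, the length of the projection of $d_j$ onto $V_j+\mathrm{span}\{e_i:i\in O\}$. Any $\rho<1$ that bounds $\max_j\max_{|O|=m}s_j(O)$ is valid, and this quantity depends only on the experiment's own design and knockoffs.

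The maximum over $O$ can be avoided if each $[X^k\ \tX^k]$ has exchangeable rows and all experiments are Fixed-X given all the designs. For each $k$, draw $N$ uniform subsets of size $m_k$. Let $\rho$ be the largest $s_j$ observed over all features, draws and experiments, and select nothing if $\rho=1$. In each experiment, $\max_js_j(O_k)$ is exchangeable with its $N$ simulated values. Hence (F) fails with probability at most $K/(N+1)$. Applying Theorem~\ref{thm:main} conditionally at level $q-K/(N+1)>0$ gives $\FDR\le q$.

For the typical size, suppose that $[X\ \tX]$ has full column rank and a law invariant under rotations of $\R^n$, and that $m\le n-2p$. Given $V_j$, the vector $d_j$ is uniform on the unit sphere of $V_j^\perp$. Therefore $\E s_j(O)^2=m/(n-2p+1)$.

\paragraph{Jointly Gaussian errors}
Let the columns of $U^k$ be an orthonormal basis for the span of $[X^k\ \tX^k]$, and put $\xi^k=U^{k\top}\eps^k/\sigma_k$. Take $\zeta=(\xi^l)_{l\ne k}$. Then (F) holds if $\rho$ bounds the largest canonical correlation between $\xi^k$ and $\zeta$. Indeed, $\mathrm{Cov}(\xi^k\mid\zeta)\succeq(1-\rho^2)I$, so each orthonormal coordinate has variance at least $1-\rho^2$ given $\zeta$ and the other coordinates.

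For $K=2$, suppose that subjects are independent and that each shared subject has error correlation at most $\rho_\eps$ in absolute value. We may then take
\[
\rho=\rho_\eps\,\|U^1_{O_1}\|_{\rm op}\,\|U^2_{O_2}\|_{\rm op}\le\rho_\eps ,
\]
where the subscripts select the shared rows. This equals $\rho_\eps m/\sqrt{n_1n_2}$ when the $m$ shared rows carry their proportional share of each Gram matrix.

\subsection{Sensitivities for Model-X experiments}\label{app:M}

\paragraph{Additive scores}
Let the functions $\phi_{ij}$ be fitted by any method from the outcomes and the unordered pairs $\{X_{il},\tX_{il}\}$. Put $z_j=\sum_i\phi_{ij}(X_{ij})$ and $z_{j+p}=\sum_i\phi_{ij}(\tX_{ij})$. Then $b_{ij}=\sqrt2\,|\phi_{ij}(X_{ij})-\phi_{ij}(\tX_{ij})|$ is valid. If $|\phi_{ij}|\le B/\sqrt n$, the choice $\rho=(m/n)^{1/3}$ gives $\tau^2\le2B^2(m/n)^{1/3}$. Both the noise and the exponent $\theta$ therefore vanish whenever $m=o(n)$.

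\paragraph{Penalized regression}
Let $w_i$ be row $i$ of $[X\ \tX]$, and let $z$ consist of the absolute coefficients of the minimizer over $[-B,B]^{2p}$ of
\[
\frac1n\sum_i\ell(Y_i,w_i^\top\beta)+\lambda_1\|\beta\|_1+\frac{\lambda_2}{2}\|\beta\|^2,\qquad \lambda_1\ge0,\ \lambda_2>0 .
\]
Suppose that $\ell$ is convex in its second argument, with a derivative that is bounded by $L_1$ and is $L_2$-Lipschitz. Logistic and Huber losses qualify. One exchange alters the gradient of the average loss by at most $|X_{ij}-\tX_{ij}|(\sqrt2L_1+2BL_2\|w_i\|)/n$. By strong convexity, as in \citet{CMS}, this quantity divided by $\lambda_2$ is a valid $b_{ij}$.

\section{Proofs}\label{app:B}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\widehat I$ be the final set in Step 4, and define
\[
h_j(M)=\frac{\one\{j\in\widehat I,\ W_j>0\}}{1+A(\widehat I)}\in[0,1].
\]
We use the following deterministic form of the leave-one-out argument of \citet{BCS}.

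\begin{lemma}\label{lem:loo}
For every $M$ and all indices $k(1),\dots,k(p)\in[K]$, we have $\sum_jh_j(M^{(j,k(j))})\le1$. This remains true if \eqref{eq:stop} is replaced by any other condition on $(A(I),R(I))$.
\end{lemma}

For each $j\in\cH$, fix $k(j)$ with $j\in\cH^{k(j)}$. Let $P$ be the law of $M$, and $Q_j$ the law of $M^{(j,k(j))}$. Taking expectations in Lemma~\ref{lem:loo} gives $\sum_{j\in\cH}\int h_j\,dQ_j\le1$. For $\rho>0$, put $L_j=dP/dQ_j$. H\"older's inequality, applied to the sum and the integral together, and Lemma~\ref{lem:moment} give
\begin{align}
\E\sum_{j\in\cH}h_j(M)^{1-\theta}
&=\sum_{j\in\cH}\int h_j^{1-\theta}L_j\,dQ_j\notag\\
&\le\Bigl(\sum_{j\in\cH}\int h_j\,dQ_j\Bigr)^{1-\theta}\Bigl(\sum_{j\in\cH}\int L_j^{1/\theta}\,dQ_j\Bigr)^{\theta}
\le(\kappa p)^\theta.\label{eq:holder}
\end{align}
For $\rho=0$ the same final bound holds, because $\theta=0$ and $Q_j=P$.

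If the selected set $S$ is nonempty, then \eqref{eq:stop} gives $q(|S|+\eta/q)\ge(\kappa p)^\theta\{1+A(\widehat I)\}^{1-\theta}$. Consequently,
\[
\frac{|S\cap\cH|}{|S|+\eta/q}\le q(\kappa p)^{-\theta}\sum_{j\in\cH}h_j(M)^{1-\theta}.
\]
An empty selection contributes zero to both error rates. Taking expectations and using \eqref{eq:holder} proves the two claims, with $\eta=0$ and $\eta=1$. \qed

\subsection{Proofs of the lemmas for Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:loo}]
Let $W$, $A$ and $R$ be computed from $M$. Define an auxiliary run of Step 4 on $M$, in which the stopping test and the deletion rule receive the counts $(A(I)-1,R(I)+1)$. Abandon this run if $A(I)=0$. Its final set $I^*$ does not refer to any particular feature.

Suppose that $h_j(M')>0$ for $M'=M^{(j,k(j))}$. Then $f(M')_j>0$. By Definition~\ref{def:flip}, $W$ is $f(M')$ with entry $j$ negated, so $W_j<0$. The inputs $M$ and $M'$ have the same magnitudes, unordered pairs and initial set. Feature $j$ stays in $I$ throughout the run on $M'$. While $j\in I$, the counts for $M'$ are $(A(I)-1,R(I)+1)$, and the reports outside $I$ agree with those of $M$.

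By induction, the run on $M'$ coincides with the auxiliary run. Hence $j\in I^*$ and $h_j(M')=1/A(I^*)$. Every such $j$ is a negative feature in $I^*$, so there are at most $A(I^*)$ of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
We use three standard facts about $\mathcal M_\alpha$. It does not increase when the same Markov kernel is applied to both laws, by Jensen's inequality. For two joint laws with a common marginal, it is the expectation of its value for the conditional laws. Finally,
\begin{equation}\label{eq:gauss}
\mathcal M_\alpha\bigl(N(y,t^2I)\,\|\,N(y',t^2I)\bigr)=\exp\left\{\frac{\alpha(\alpha-1)\|y-y'\|^2}{2t^2}\right\}.
\end{equation}
When $\rho>0$, let $\alpha=1/\theta$. Then $2\alpha-1=\nu/\rho$, so
\begin{equation}\label{eq:identity}
1-\frac{4\alpha(\alpha-1)\rho^2}{1-\rho^2}=\frac{1-\nu^2}{1-\rho^2}=\kappa^{-2}.
\end{equation}

\emph{Case (F).} Condition on $[X\ \tX]$. If $X_j=\tX_j$, then $Z_j=\tZ_j$ and there is nothing to prove. Otherwise, the reflection $I_n-2d_jd_j^\top$ exchanges $X_j$ and $\tX_j$ and fixes the other columns. It fixes $X\beta$ because $\beta_j=0$.

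Put $x=d_j^\top\eps/\sigma$ and $T=(\Pi_j\eps,\zeta)$. The report $M^k$ is a function of $(x,\Pi_j\eps)$, and replacing $x$ by $-x$ exchanges its entries $j$ and $j+p$. Moreover, $M^{-k}$ is independent of $\eps$ given $\zeta$. Thus $P$ and $Q$ are the images of the laws of $(x,T)$ and $(-x,T)$ under one Markov kernel.

Let $s\le\rho$ be the multiple correlation of $x$ with $T$. Given $T$, we have $x\sim N(y,1-s^2)$, where $y=\E[x\mid T]\sim N(0,s^2)$. If $\rho=0$, then $y=0$ and $P=Q$. Otherwise, \eqref{eq:gauss} and \eqref{eq:identity} give
\[
\mathcal M_\alpha(P\|Q)\le\E\exp\left\{\frac{2\alpha(\alpha-1)y^2}{1-s^2}\right\}
=\left\{1-\frac{4\alpha(\alpha-1)s^2}{1-s^2}\right\}^{-1/2}\le\kappa .
\]

\emph{Case (M).} For $J\subseteq[n]$, let $D^J$ be $D$ with $X_{ij}$ and $\tX_{ij}$ exchanged for all $i\in J$. The quantities $b_{ij}$, $v$ and $\tau$ are the same for all $D^J$. Since $G$ is independent and isotropic, $Q$ is the law of $(z(D^{[n]})+\tau G,M^{-k})$. By (M) and the invariance of each row, $(D^{O^c},M^{-k})$ has the same law as $(D,M^{-k})$. Substituting $D^{O^c}$ for $D$ shows that $Q$ is also the law of
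\[
(z(D^{O})+\tau G,\ M^{-k}).
\]
If $m_k=0$, this is $P$. Otherwise $\rho>0$, and conditioning on $(D,M^{-k})$ gives
\begin{equation}\label{eq:mx}
\mathcal M_\alpha(P\|Q)\le\E\exp\{\lambda\|z(D)-z(D^O)\|^2\},\qquad
\lambda=\frac{\alpha(\alpha-1)}{2\tau^2}.
\end{equation}
On the event $\tau=0$ we have $v=0$ and $z(D)=z(D^O)$, and the integrand is read as one.

The right side of \eqref{eq:mx} involves only the law of $D$, which equals the law of $D^J$ for each fixed $J$. We may therefore replace the difference by
\[
\Delta=z(D^J)-z(D^{O\setminus J}),
\]
where $J$ is an independent, uniformly distributed subset of $O$. Fix $D$ with $\tau>0$. Replacing $J$ by $O\setminus J$ negates $\Delta$, so $\E_J\Delta=0$. Changing whether $i\in J$ moves $\Delta$ by at most $2b_{ij}$. Revealing these memberships one at a time gives a martingale from $0$ to $\Delta$. Given the past, its $i$-th increment is $\pm y_i$ with equal probabilities, where $\|y_i\|\le b_{ij}$.

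We now use the Hilbert space argument of \citet{Pinelis}. For vectors $x,y$ and real $t$,
\[
\tfrac12\cosh(t\|x+y\|)+\tfrac12\cosh(t\|x-y\|)\le\cosh(t\|x\|)\cosh(t\|y\|).
\]
To see this, note that $u\mapsto\cosh(t\sqrt u)$ is convex on $[0,\infty)$. For given norms, the left side is therefore largest when $x$ and $y$ are parallel, and then equality holds. Iterating along the martingale gives
\[
\E_J\cosh(t\|\Delta\|)\le\prod_{i\in O}\cosh(tb_{ij})\le e^{t^2v/2}.
\]
With an independent $g\sim N(0,1)$, it follows that
\[
\E_Je^{\lambda\|\Delta\|^2}=\E_g\E_J\cosh\bigl(\sqrt{2\lambda}\,g\|\Delta\|\bigr)\le\E_ge^{\lambda vg^2}=(1-2\lambda v)^{-1/2}.
\]
By \eqref{eq:tau} and \eqref{eq:identity}, $1-2\lambda v=\kappa^{-2}$. Averaging over $D$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: an upper bound on $\psi$.} Since $\kappa^2=\log(ep)$ and $p\ge2$, we have $\nu>1/2$ and $1-\nu\le\kappa^{-2}$. Hence
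\[
0\le\theta-\theta_0=\theta_0\,\frac{1-\nu}{\rho+\nu}\le\frac{2\theta_0}{\kappa^2}.
\]
As $\log(\kappa p)\le2\kappa^2$ and $a\ge1$, we obtain
\begin{equation}\label{eq:psibound}
\psi(a)/a\le(e^4\kappa p/a)^{\theta_0}.
\end{equation}

\emph{Step 2: the imbalance of a null feature.} Consider a feature that is null in both experiments, and put $t=1/\sigma$. The probability that $W_j=-1$ is continuous in $(\rho',t)$. It decreases strictly in $t$, from $\arccos(\rho')/\pi$ to zero. Fix $0<u<\arccos(\bar\rho)/\pi$. For each $\rho'\in[0,\rho]$, a unique $t>0$ makes this probability equal to $u$, and this $t$ is continuous in $\rho'$. Let $u_+(\rho')$ be the resulting probability that $W_j=1$. The function $u_+$ is continuous, and $u_+(0)=u$.

Take $\rho'=\rho$ and write $w=t^2/(1-\rho)$. Let $\varphi$ be the density of $(x_j^1,x_j^2)/\sigma$. The event $W_j=-1$ implies $|x_j^1-x_j^2|/\sigma\ge2t$, so the Gaussian tail bound gives $u\le e^{-w}$.

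For $y_1,y_2\in[t,t+1/(1+t)]$, we have $y_1^2,y_2^2\le t^2+3$, and therefore
\[
\varphi(y_1,-y_2)=\varphi(-y_1,y_2)\ge(2\pi)^{-1}e^{-w-3/(1-\bar\rho)}.
\]
Integrate over these two squares and use $(1+t)^2\le2(1+w)\le2\log(e/u)$. This gives
\[
e^w\ge\frac{c_0}{u\log(e/u)},\qquad c_0=\frac{e^{-3/(1-\bar\rho)}}{2\pi}.
\]
For all $y_1,y_2\ge t$, the ratio $\varphi(y_1,y_2)/\varphi(y_1,-y_2)$ equals $\exp\{2\rho y_1y_2/(1-\rho^2)\}$, which is at least $e^{\theta_0w}$. Thus
\begin{equation}\label{eq:ratio}
\frac{u_+(\rho)}{u}\ge\left\{\frac{c_0}{u\log(e/u)}\right\}^{\theta_0}.
\end{equation}

\emph{Step 3: a least favorable mixture.} Define
\[
r_0=\min\bigl\{r,\max\{a,\psi(a)/\Lambda\}\bigr\},\qquad
\omega=\frac{r-r_0}{p},\qquad u=\frac{a}{p(1-\omega)}.
\]
Choose $C>\max\{2\pi/\arccos(\bar\rho),\,(2e^4/c_0)^{2/3}\}$. Then $\omega\le1/2$ and $1/p\le u\le2a/p<\arccos(\bar\rho)/\pi$. By \eqref{eq:ratio}, \eqref{eq:psibound} and $\theta_0\le2\rho$,
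\[
\frac{u_+(\rho)}{u}\ge\left(\frac{c_0p}{2a\kappa^2}\right)^{\theta_0}
\ge\frac{\psi(a)}{a}\left(\frac{c_0}{2e^4\kappa^3}\right)^{\theta_0}
\ge\frac{\psi(a)}{\Lambda a}.
\]
The ratio $r_0/a$ either equals one or lies between one and $\psi(a)/(\Lambda a)$. By continuity, some $\rho'\in[0,\rho]$ has $u_+(\rho')/u=r_0/a$. Use this $\rho'$ and the corresponding $\sigma$.

Independently for each $j$, set $\beta_j^1=\beta_j^2$ equal to $B$, $-B$ or $0$, with probabilities $\omega/2$, $\omega/2$ and $1-\omega$. The null labels and the reports take finitely many values, and their joint law converges as $B\to\infty$. Let $P_{a,r}$ be the limiting law of $M$. The features are i.i.d., and
\[
P_{a,r}(W_j=1)=\omega+(1-\omega)u_+(\rho')=\frac rp,\qquad
P_{a,r}(W_j=-1)=(1-\omega)u=\frac ap.
\]

Two report patterns give $W_j=1$, and they are equally likely both for nulls and for signals. In the limit, a feature with $W_j=1$ is therefore null with conditional probability $r_0/r$ given $M$. Every other feature is null with probability one. Hence the expected false discovery proportion of $S$ is at least $(r_0/r)P_{a,r}(S\ne\emptyset)$. This expectation is a limit of averages of FDRs over $\mathcal P(\rho)$. Since $r_0/r\ge\min\{1,\psi(a)/(\Lambda r)\}$, we obtain \eqref{eq:lower}. \qed

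\subsection{Proof of Corollary \ref{cor:phase}}

First let $c<\infty$. Lemmas~\ref{lem:moment} and~\ref{lem:loo} show that \eqref{eq:holder} also holds when $h_j$ is defined from the uncorrected filter. The false discovery proportion of that filter is at most $q\sum_{j\in\cH}h_j\le q\sum_{j\in\cH}h_j^{1-\theta}$. Thus $F_p(\rho_p)\le q(\kappa p)^\theta\to qe^{2c}$, and trivially $F_p\le1$.

For the lower bound, take $a=\log p$ and $r=(1+\delta)a/q$ with $\delta>0$. Under $P_{a,r}$, the uncorrected filter makes a selection with probability tending to one. Also $\Lambda\to1$ and $\psi(a)/a\to e^{2c}$. By \eqref{eq:lower}, $\liminf F_p(\rho_p)\ge\min\{1,qe^{2c}/(1+\delta)\}$, and we let $\delta\downarrow0$. The case $c=\infty$ follows because $F_p$ is nondecreasing in $\rho$.

For the last claim, take $a=\log p$ and $r=2a/q_p$. If $r>p/C$, then $q_p<2C\log(p)/p$, which suffices. Otherwise, the filter at level $q_p$ makes a selection with $P_{a,r}$-probability $1-o(1)$. Since $q<1$, inequality \eqref{eq:lower} forces $\psi(a)/(\Lambda r)\le q+o(1)$. Hence $q_p=O(\Lambda a/\psi(a))=p^{-\theta_0+o(1)}$. \qed

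\subsection{Proof of Proposition \ref{prop:power}}

Since $1-\theta_0=(1-\rho)/(1+\rho)$, the assumptions allow us to choose $b$ with
\[
\frac{1-\gamma}{1-\theta_0}<b<\min\left\{1,\frac{\mu}{1-\rho'}\right\}.
\]
Put $t=\sqrt{(1-\rho')b\log p}$ and $I=\{j:|W_j|\ge t\}$. For every feature, $x_j^1-x_j^2\sim N(0,2(1-\rho'))$. Therefore
\[
\PP(W_j\le-t)\le\PP(|x_j^1-x_j^2|\ge2t)\le p^{-b}.
\]
Markov's inequality gives $1+A(I)=O_{\PP}(p^{1-b})$, so
\[
\psi(1+A(I))=O_{\PP}\bigl(p^{1-b(1-\theta_0)+o(1)}\bigr)=o_{\PP}(p^\gamma).
\]
Because $\sqrt{\mu\log p}-t\to\infty$, a fraction $1-o_{\PP}(1)$ of the signals have $W_j\ge t$. With probability tending to one, $I$ therefore satisfies \eqref{eq:stop}. Step 4 then stops at a set containing $I$ and selects all these signals. \qed

\end{document}
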